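\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\asm}{\tilde{\psi}}
\newcommand{\iv}[1]{[\![#1]\!]}

\title{A First-Order Proof that Asymmetric Softmax is\\ Calibrated and Consistent for Learning to Defer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning to defer, a model either predicts a label or passes the input to an expert. Cao, Mozannar, Feng, Wei and An showed that their asymmetric softmax loss is consistent for this task, that its minimizers recover the class probabilities and the expert's accuracy, and that all of its probability estimators are bounded. Their argument minimizes the risk input by input, and relies on the strict properness of the log loss and on the range of the asymmetric softmax. In this work, we prove the whole theorem without these ingredients. We first shift one score, which makes the loss smooth and convex. We then differentiate the risk once, in the direction of the estimation error. The derivative is the mean squared error, which must therefore vanish at a minimizer. A finite step in the same direction gives their regret transfer bound, with the same constant and without Pinsker's inequality.
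\end{abstract}

\section{Introduction}

A classifier used in a clinic or a moderation queue often works beside a human expert, and should hand over the inputs on which that expert is more reliable. Learning to Defer (L2D) \cite{madras,mozannar} trains the prediction and the hand-over together. Its target loss is discontinuous, so training uses a surrogate loss instead.

\citet{mozannar} gave a consistent surrogate built on softmax, and \citet{charusaie} extended the construction to other consistent multi-class losses. \citet{verma} observed that the softmax estimate of the expert's accuracy can exceed one, and turned to a one-versus-all loss. \citet{cao} then showed that softmax can be kept if it is made asymmetric. Their main theorem \cite[Theorem 2]{cao} states that the resulting loss is consistent, recovers the true probabilities, and has no unbounded probability estimator. More recently, \citet{montreuil} studied the gradients of this loss and proposed a decoupled alternative.

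The consistency proofs in \cite{cao,montreuil} both fix an input and compare the estimate there with the best possible one. This requires finding the optimum, showing that it is unique, and checking that scores can reach or approach it. Can the theorem be proved without locating the optimum first?

In this paper, we show that it can. We compare a minimizer only with small perturbations of itself, along one explicit curve. Our contributions are the following:
\begin{itemize}
\item In Section \ref{s41}, we give a short, self-contained proof of all three claims of \cite[Theorem 2]{cao}. Recovery takes one derivative, consistency takes one chain of inequalities, and boundedness follows from convexity.
\item In Section \ref{s43}, we obtain the regret transfer bound \cite[Theorem 3]{cao} from the same curve. The proof of the main theorem does not depend on this part.
\end{itemize}
Section \ref{s3} describes the steps that are removed, and Section \ref{s42} credits the ideas that are borrowed.

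\section{Preliminaries}
This section fixes notation and recalls the loss under study.

\subsection{Problem Setting}
Let $K\geq2$ and $\mathcal{Y}=\{1,\dots,K\}$. The input, label and expert prediction $(X,Y,M)$ have an arbitrary distribution on $\mathcal{X}\times\mathcal{Y}\times\mathcal{Y}$. All functions on $\mathcal{X}$ are measurable, and we fix a version of the conditional law of $(Y,M)$ given $X$. We write $\iv{\cdot}$ for an indicator, $\bm{e}_i$ for the standard basis of $\R^{K+1}$, $\|\cdot\|$ for the Euclidean norm, and $\Delta^K$ for the probability simplex in $\R^K$.

We identify the deferral action $\bot$ with the index $K+1$. The vector
\[
\bm{t}(y,m)=\bm{e}_y+\iv{m=y}\,\bm{e}_{K+1}
\]
marks the actions that lead to a correct answer. Put $\bm{T}=\bm{t}(Y,M)$. Its conditional mean is the vector to be estimated:
\[
\bm{p}(\bm{x})=\E[\bm{T}\mid X=\bm{x}]=[\bm{\eta}(\bm{x});\Pr(M=Y\mid X=\bm{x})],\qquad \eta_y(\bm{x})=\Pr(Y=y\mid X=\bm{x}).
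\]
The 0-1-deferral risk of $f:\mathcal{X}\to\{1,\dots,K+1\}$ is its probability of a wrong answer:
\begin{equation}\label{target}
R^{\bot}_{01}(f)=1-\E[T_{f(X)}]=1-\E[p_{f(X)}(X)].
\end{equation}

\subsection{Consistent Surrogate Losses and Probability Estimators}
A scoring function $\bm{g}:\mathcal{X}\to\R^{K+1}$ takes the action $\varphi(\bm{g}(\bm{x}))$, where $\varphi(\bm{u})$ is an index of a largest coordinate of $\bm{u}$. Ties are broken by any fixed measurable rule; in \cite{cao} they are broken against deferral. A surrogate $L\geq0$ has risk $R_L(\bm{g})=\E[L(\bm{g}(X),Y,M)]$, which is minimized over all scoring functions.

\begin{definition}[Consistency and probability estimators]
The loss $L$ is \emph{consistent} if $\varphi\circ\bm{g}^*$ minimizes $R^{\bot}_{01}$ for every distribution and every minimizer $\bm{g}^*$ of $R_L$. A map $\hat{\bm{\eta}}$ on $\R^{K+1}$ is a \emph{probability estimator} for $L$ if $\hat{\bm{\eta}}(\bm{g}^*(X))=\bm{p}(X)$ almost surely for every distribution and every such minimizer.
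\end{definition}

\begin{definition}[Asymmetric softmax and its loss \cite{cao}]
For $\bm{u}\in\R^{K+1}$, let
\[
b(\bm{u})=\sum_{k\leq K}e^{u_k}-\max_{k\leq K}e^{u_k},
\]
which is positive because $K\geq2$. Define $\asm:\R^{K+1}\to\Delta^K\times[0,1]$ and its loss by
\begin{gather}
\asm_y(\bm{u})=\frac{e^{u_y}}{\sum_{k\leq K}e^{u_k}}\quad(y\leq K),\qquad
\asm_{K+1}(\bm{u})=\frac{e^{u_{K+1}}}{e^{u_{K+1}}+b(\bm{u})},\label{asm}\\
L_{\asm}(\bm{u},y,m)=-\log\asm_y(\bm{u})-\iv{m\neq y}\log\bigl(1-\asm_{K+1}(\bm{u})\bigr)-\iv{m=y}\log\asm_{K+1}(\bm{u}).\label{loss}
\end{gather}
\end{definition}
We abbreviate $R=R_{L_{\asm}}$. Note that $\inf R\leq R(\bm{0})<\infty$.

\section{Problem with Pointwise Minimization}\label{s3}

The proof in \cite[Appendix C]{cao} treats (\ref{loss}) as two log losses and reads off their minimizers at each input. Written in full, it has three steps.
\begin{enumerate}
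\item[(a)] Each log loss is minimized at the true probabilities and nowhere else. This is Gibbs' inequality together with its equality case.
\item[(b)] Both minima can be approached at once, although the two losses share the scores $u_1,\dots,u_K$. This needs the range of $\asm$. A target with a coordinate equal to $0$ or $1$ lies outside that range and needs an approximation argument.
\item[(c)] A minimizer of $R$ minimizes the conditional risk almost everywhere. This needs a measurable choice of nearly optimal scores.
\end{enumerate}
These steps are routine, and \cite{cao} leaves their details to the reader. They do carry content. For instance, \cite[Proposition 1]{cao} shows that $\asm$ is bounded and preserves maximizing indices, and these two properties cannot replace (b). The map $\bm{u}\mapsto\asm(\bm{u}/\max\{1,\|\bm{u}\|\})$ has both of them, and its range is compact. For a single input its loss therefore always has a minimizer, and that minimizer fails to recover any target outside the range.

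The next section replaces (a)--(c) by one derivative.

\section{First-Order Proof of Consistency and Bounded Probability Estimation}

We first rewrite the loss and deduce the main theorem. We then relate the argument to earlier work and make it quantitative.

\subsection{Canonical Form of the Asymmetric Softmax Loss}\label{s41}

The maximum in (\ref{asm}) enters only through $b$, and $b$ ignores the last score. We can therefore absorb it into that score. Put
\[
S(\bm{u})=\bm{u}-\bigl(\log b(\bm{u})\bigr)\bm{e}_{K+1},\qquad
A(\bm{v})=\log\sum_{k\leq K}e^{v_k}+\log\bigl(1+e^{v_{K+1}}\bigr).
\]

\begin{proposition}[Canonical form]\label{p1}
The map $S$ is a homeomorphism of $\R^{K+1}$, the function $A$ is smooth and convex, and for $\bm{v}=S(\bm{u})$,
\begin{equation}\label{canon}
\asm(\bm{u})=\nabla A(\bm{v}),\qquad L_{\asm}(\bm{u},y,m)=A(\bm{v})-\langle\bm{v},\bm{t}(y,m)\rangle.
\end{equation}
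\end{proposition}

The proof is a substitution, carried out in Appendix \ref{pp1}. In the new coordinates, the gradient of the loss is the estimate minus the observation, $\asm-\bm{t}$. This leads directly to the main theorem.

\begin{theorem}[Consistency and bounded probability estimation; Theorem 2 of \cite{cao}]\label{main}
For every distribution of $(X,Y,M)$ and every minimizer $\bm{g}^*$ of $R$:
\begin{enumerate}
\item[(i)] (Recovery) $\asm(\bm{g}^*(X))=\bm{p}(X)$ almost surely.
\item[(ii)] (Consistency) $\varphi\circ\bm{g}^*$ minimizes $R^{\bot}_{01}$.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(iii)] (Boundedness) Every probability estimator for $L_{\asm}$ equals $\asm$ on all of $\R^{K+1}$, and so takes values in $\Delta^K\times[0,1]$.
\end{enumerate}
\end{theorem}

Appendix \ref{pt1} contains the proof. For a scoring function $\bm{g}$, it considers the estimation error $\bm{h}$ and the curve through $\bm{g}$ in that direction:
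\begin{equation}\label{curve}
\bm{h}(\bm{x})=\asm(\bm{g}(\bm{x}))-\bm{p}(\bm{x}),\qquad
\bm{g}_s(\bm{x})=S^{-1}\bigl(S(\bm{g}(\bm{x}))+s\,\bm{h}(\bm{x})\bigr),\quad s\in\R.
\end{equation}
The slope of $R(\bm{g}_s)$ at $s=0$ is $\E\|\bm{h}(X)\|^2$, so a minimizer has no error. We never ask whether some score produces $\bm{p}(\bm{x})$, so probabilities equal to $0$ or $1$ need no separate treatment. Ties among the scores need none either, since $b$ is never differentiated.

In \cite{cao}, recovery is written for all $\bm{x}$. Since $R$ ignores null sets, that form presumes that $\bm{g}^*(\bm{x})$ minimizes the conditional risk at each $\bm{x}$. It is then a special case of (i): take $X$ constant and give $(Y,M)$ its conditional law at $\bm{x}$.

\subsection{Connection with the Decoupled Surrogate and Moment Matching}\label{s42}

The closest recent work is that of \citet{montreuil}. They write $\asm_{K+1}$ as the sigmoid of $u_{K+1}-\log b(\bm{u})$, and show that the expert term leaks into the gradient of the class scores, with zero mean at the optimum. They remove the leak by giving the expert an independent sigmoid, and analyze the resulting loss at each input through Kullback--Leibler divergences and Pinsker's inequality. With one expert and unit weight, their loss is $A(\bm{v})-\langle\bm{v},\bm{t}\rangle$. Proposition \ref{p1} is thus their sigmoid formula read as an invertible change of variables. Along the curve (\ref{curve}), the last score moves so as to cancel the leak.

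That a stationary point of a loss of the form (\ref{canon}) matches means is the classical likelihood equation for exponential families \cite{wainwright}. Perturbations of logits are used to derive calibration from loss minimality in \cite{blasiok,nakkiran}. Two further ideas come from \citet{cao} themselves. Their proof of Proposition 1 compares the best class with the expert through the common quantity $b$, which we condense into the single line (\ref{order}). They also deduce boundedness from the fact that every score is optimal for some distribution, as we do in (iii). Our contribution is to use the curve (\ref{curve}) for this loss in place of steps (a)--(c).

\subsection{Regret Transfer Bounds}\label{s43}

The risk $R$ need not have a minimizer, so a quantitative statement is also useful. Let $R_{01}(\bm{g}_{1:K})$ be the misclassification rate of the rule that predicts a class with the largest score. A star on a risk denotes its infimum.

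\begin{theorem}[Regret transfer; Theorem 3 of \cite{cao}]\label{regret}
For every scoring function $\bm{g}$, with $\bm{h}$ as in (\ref{curve}),
\[
\max\bigl\{R_{01}(\bm{g}_{1:K})-R_{01}^*,\ R^{\bot}_{01}(\varphi\circ\bm{g})-R^{\bot*}_{01}\bigr\}
\leq\sqrt{2\,\E\|\bm{h}(X)\|^2}\leq\sqrt{2\bigl(R(\bm{g})-R^*\bigr)}.
\]
\end{theorem}

The proof, in Appendix \ref{pt2}, evaluates the curve (\ref{curve}) at $s=-2$. It uses the usual descent estimate for a smooth function. Regret bounds based on smoothness are standard for convex surrogates \cite{nowak,blondel}.

\section{Conclusion}

We gave a first-order proof of the main theorem of \citet{cao}. After one score is shifted, the derivative of the risk along the estimation error equals the mean squared error. This identity replaces strict properness, the description of the range, and the passage to pointwise minimizers. The same perturbation yields the regret transfer bound.

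\appendix

\section{Proof of Proposition \ref{p1}}\label{pp1}
\begin{proof}
The function $b$ is positive, continuous and independent of the last coordinate, so $S$ has the continuous inverse $\bm{v}\mapsto\bm{v}+(\log b(\bm{v}))\bm{e}_{K+1}$. Both terms of $A$ are log-sum-exp functions, hence smooth and, by H\"older's inequality, convex. Substituting $\bm{v}=S(\bm{u})$ in (\ref{asm}) gives
\[
\asm_y(\bm{u})=\frac{e^{v_y}}{\sum_{k\leq K}e^{v_k}}\quad(y\leq K),\qquad
\asm_{K+1}(\bm{u})=\frac{e^{v_{K+1}}}{1+e^{v_{K+1}}}.
\]
These are the partial derivatives of $A$. Inserting them in (\ref{loss}) gives $A(\bm{v})-v_y-\iv{m=y}v_{K+1}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pt1}
\begin{proof}
(i) Take $\bm{g}=\bm{g}^*$ in (\ref{curve}). By (\ref{canon}),
\[
\frac{d}{ds}L_{\asm}(\bm{g}_s(X),Y,M)=\bigl\langle\asm(\bm{g}_s(X))-\bm{T},\ \bm{h}(X)\bigr\rangle.
\]
This is at most $K+1$ in absolute value, and $R(\bm{g}^*)<\infty$, so we may differentiate under the expectation. Since $s=0$ minimizes $R(\bm{g}_s)$ and $\E[\bm{T}\mid X]=\bm{p}(X)$,
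\[
0=\frac{d}{ds}R(\bm{g}_s)\Big|_{s=0}=\E\bigl\langle\asm(\bm{g}^*(X))-\bm{p}(X),\ \bm{h}(X)\bigr\rangle=\E\|\bm{h}(X)\|^2.
\]

(ii) Let $j=\varphi(\bm{u})$. The denominator of $\asm_i(\bm{u})$ in (\ref{asm}) is at least $e^{u_i}+b(\bm{u})$, with equality if $i=K+1$ or $u_i=\max_{k\leq K}u_k$, and in particular if $i=j$. So for every $i\leq K+1$,
\begin{equation}\label{order}
\asm_i(\bm{u})\leq\frac{e^{u_i}}{e^{u_i}+b(\bm{u})}\leq\frac{e^{u_j}}{e^{u_j}+b(\bm{u})}=\asm_j(\bm{u}).
\end{equation}
By (i), $\varphi\circ\bm{g}^*$ thus selects a largest coordinate of $\bm{p}(X)$ almost surely, and so minimizes (\ref{target}).

(iii) Fix $\bm{u}\in\R^{K+1}$ and put $\bm{q}=\asm(\bm{u})$. Independently of $X$, draw $Y$ from $\bm{q}_{1:K}$, and let $M$ be $Y$ with probability $q_{K+1}$ and another label otherwise. Then $\bm{p}\equiv\bm{q}$. By (\ref{canon}), the conditional risk of the score $S^{-1}(\bm{v})$ is $A(\bm{v})-\langle\bm{v},\bm{q}\rangle$, a convex function whose gradient vanishes at $\bm{v}=S(\bm{u})$. Hence the constant function $\bm{u}$ minimizes $R$, and every probability estimator satisfies $\hat{\bm{\eta}}(\bm{u})=\bm{q}=\asm(\bm{u})$.
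\end{proof}

\section{Proof of Theorem \ref{regret}}\label{pt2}
\begin{proof}
Fix $\bm{x}$ and omit it from the notation. Let $j=\varphi(\bm{g})$ and let $i$ maximize $p_i$. By (\ref{order}),
\[
p_i-p_j\leq p_i-p_j+\asm_j(\bm{g})-\asm_i(\bm{g})=h_j-h_i\leq\sqrt2\,\|\bm{h}\|.
\]
The same holds when $i$ and $j$ maximize $p_i$ and $g_j$ over $\mathcal{Y}$ only, because softmax preserves order. Taking expectations, (\ref{target}) and the Cauchy--Schwarz inequality give the first bound.

For the second bound we may assume $R(\bm{g})<\infty$. For $\bm{v},\bm{w}\in\R^{K+1}$ and $\bm{q}=\nabla A(\bm{v})$,
\begin{align*}
\bm{w}^{\top}\nabla^2A(\bm{v})\bm{w}
&=\sum_{k<l\leq K}q_kq_l(w_k-w_l)^2+q_{K+1}(1-q_{K+1})w_{K+1}^2\\
&\leq2\sum_{k\leq K+1}q_k(1-q_k)w_k^2\leq\tfrac12\|\bm{w}\|^2,
\end{align*}
where we used $(w_k-w_l)^2\leq2w_k^2+2w_l^2$. Taylor's theorem now gives
\[
A(\bm{v}+\bm{w})\leq A(\bm{v})+\langle\nabla A(\bm{v}),\bm{w}\rangle+\tfrac14\|\bm{w}\|^2.
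\]
Apply this with $\bm{v}=S(\bm{g}(X))$ and $\bm{w}=-2\bm{h}(X)$. By (\ref{canon}),
\[
R^*\leq R(\bm{g}_{-2})\leq R(\bm{g})-2\,\E\bigl\langle\asm(\bm{g}(X))-\bm{T},\ \bm{h}(X)\bigr\rangle+\E\|\bm{h}(X)\|^2=R(\bm{g})-\E\|\bm{h}(X)\|^2.\qedhere
\]
\end{proof}

\section{Limitations}
The guarantees proved here are due to \citet{cao}; this paper changes their proofs. Like the original statements, they concern minimization over all measurable scoring functions, and a restricted model class need not contain the curve (\ref{curve}). The canonical form (\ref{canon}) is specific to the log loss. We do not revisit the separate result of \cite{cao} on symmetric losses.

\end{document}
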